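# Sub-Nyquist Sampling of Sparse and Correlated Signals at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the acquisition of $M$ signals, bandlimited to $W/2$, that are combinations of $R$ unknown signals and jointly occupy $S$ unknown frequencies. Ahmed, Shamshad and Hameed recover such an ensemble from $O(\mu_0^2MR\log^2W+S(R+\log W)\log^6W)$ samples per second, where $\mu_0$ is a coherence parameter. We lower the rate to $O(\mu_0^2MR\log W+S(R+\log W))$. In the regime where their rate is $RS\log^6W$, ours is $RS$, the order of the number of degrees of freedom. We keep their hardware and change only the sign sequences fed to the modulators. Reconstruction is by a convex program, and model mismatch is amplified only by an absolute constant. A converse shows that, over a broad range of parameters, the new rate is optimal for this hardware and cannot be reached with a single sign sequence.

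## I. Introduction

Large sensor arrays, such as those in automotive radar, produce more data at the Nyquist rate than their analog-to-digital converters (ADCs) can economically handle. Their outputs are often sparse and correlated (S&C): a few sources, active at a few frequencies, account for all the signals. An S&C ensemble has about $R(M+S)$ degrees of freedom per second, against $MW$ Nyquist samples.

Ahmed, Shamshad and Hameed [1] acquire such ensembles by mixing the channels, modulating them with one random binary waveform, and integrating. They run $M_1$ ADCs at rate $\Omega$ and $M_2$ ADCs at rate $\Delta$. Their sampling theorem requires
$$\Omega\gtrsim\mu_0^2R\log^2W,\qquad M_2\gtrsim R+\log W,\qquad \Delta\gtrsim S\log^6W .$$
Each of the $M_2$ fast channels thus pays the full cost of locating the active frequencies. A sharper analysis of a single channel reduces $\log^6W$, but we will see that it cannot remove the last logarithm.

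***Our Contributions:*** We let the channels share this cost, and prove stable, polynomial-time reconstruction at a cumulative sampling rate (CSR) of order
$$\mu_0^2MR\log W+S(R+\log W).\tag{1}$$
Only the product $M_2\Delta$ has to grow with $S$, so in a large array every ADC may run far below $S$. The dimension factors that multiply the low-rank approximation error in [1] disappear. We also prove a lower bound matching (1), and improve the theorem of [1] for its original single waveform.

***Organization of the paper:*** Sections II–V describe the signals and samples. Section VI gives the algorithm, and Section VII defines coherence. The results are in Section VIII and related work in Section IX. Proofs follow the conclusion.

## II. Signal Model

We use the model of [1]:
$$x_m(t)=\sum_{|\omega|<W/2}C[m,\omega]e^{-\iota2\pi\omega t},\qquad t\in[0,1),\quad m\in[M]:=\{1,\dots,M\},$$
with $W\ge3$ odd. The ensemble is S&C if $C$ has rank at most $R$ and at most $S$ nonzero columns. Both properties need only hold approximately.

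We write $\|X\|$ for the operator norm and $\|X\|_{1,2}$ for the sum of the Euclidean norms of the columns. If $X_\Gamma$ denotes the restriction to a set $\Gamma$ of columns, the departure from sparsity is
$$\operatorname{tail}_S(X):=S^{-1/2}\min_{|\Gamma|\le S}\|X_{\Gamma^c}\|_{1,2}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## III. Sampling Architecture

An analog vector-matrix multiplier applies a uniformly random $M\times M$ orthogonal matrix $A$. Each output is multiplied by a $\pm1$ waveform that is constant on *chips* of length $1/W$. The top $M_1$ channels are integrated over *frames* of length $1/\Omega$. The bottom $M_2=M-M_1$ channels are integrated over *windows* of length $1/\Delta$. As in [1], $\Omega$ divides $\Delta$ and $\Delta$ divides $W$. Thus $\mathrm{CSR}=M_1\Omega+M_2\Delta$.

The waveforms are chosen as follows, with all random choices independent.

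1. Draw one *common* waveform, and one *private* waveform for each bottom channel, all with independent fair signs.
2. Give every frame a label, 1 or 2, by a fair coin.
3. Split the bottom channels into fixed groups $\mathcal G_1,\mathcal G_2$ whose sizes differ by at most one.

The top channels always use the common waveform. A channel in $\mathcal G_i$ uses the common waveform on frames labeled $i$, and its private waveform on the other frames. At every instant, therefore, about half of the bottom channels use private waveforms.

## IV. Observations in Matrix Form

Let $F[\ell,\omega]=W^{-1/2}e^{\iota2\pi\omega\ell/W}$. The integrals of the signals over the chips form the matrix $HF^*$, where $H=CT$ and $T$ is diagonal with
$$T[\omega,\omega]=\sqrt W\,\frac{e^{\iota2\pi\omega/W}-1}{\iota2\pi\omega},\qquad T[0,0]=W^{-1/2}.$$
The condition number of $T$ is at most $\pi/2$, so it suffices to recover $H$.

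Let $P_\Omega$ and $P_\Delta$ sum a vector of length $W$ over frames and windows, respectively. Let $D$ be the diagonal matrix of common signs, and set $Q=P_\Omega DF$. Write $a_m$ for the rows of $A$, and $A_1,A_2$ for its top and bottom blocks. The top samples are
$$Y_1=A_1HQ^*+E_1,\qquad\|E_1\|_F\le\delta_1.$$
The bottom samples form an $M_2\times\Delta$ matrix $Y_2$, with additive noise $E_2$ obeying $\|E_2\|_F\le\delta_2$.

## V. Column and Row Space Measurements

Let $\Pi_i$ be the $\Omega\times\Omega$ coordinate projector onto the frames labeled $i$. Let $\mathcal J_i$ be the set of windows outside those frames. The sets $\mathcal J_1,\mathcal J_2$ partition $[\Delta]$.

From channel $m\in\mathcal G_i$ we extract two row vectors. Summing its samples over each frame labeled $i$ gives $c_m$, and its remaining samples give $y_m$:
$$c_m=a_mHQ^*\Pi_i+\bar e_m,\qquad y_m=a_mHQ_m^*+e_m.\tag{2}$$
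Here $Q_m$ is $P_\Delta D_mF$ with the rows outside $\mathcal J_i$ set to zero, and $D_m$ holds the private signs. The noise satisfies
$$\sum_m\|e_m\|_2^2\le\delta_2^2,\qquad \sum_m\|\bar e_m\|_2^2\le\frac\Delta\Omega\delta_2^2.$$
The data $Y_1$ and $c_m$ describe the column space of $H$. The vectors $y_m$ jointly describe its row space.

## VI. Signal Reconstruction Algorithm

We seek the unknown as a bounded linear combination of the column space measurements. For $B=(B_1,B_2)$ with $B_i\in\mathbb C^{\Omega\times W}$, define
$$\mathcal R(B)=\|Y_1(B_1-B_2)\|_F+\frac{\sqrt M}{M_2}\sum_{i=1}^2\sum_{m\in\mathcal G_i}\|c_mB_iQ_m^*-y_m\|_2.$$
For an absolute constant $\lambda$, let $\hat B$ solve
$$\begin{aligned}&\text{minimize}&&S^{-1/2}\big(\|Y_1B_1\|_{1,2}+\|Y_1B_2\|_{1,2}\big)+\lambda\mathcal R(B)\\&\text{subject to}&&B_i=\Pi_iB_i,\quad\|B_i\|\le14,\quad\|B_iQ_m^*\|\le28\quad(m\in\mathcal G_i,\ i=1,2).\end{aligned}\tag{3}$$
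Since $A$ is orthogonal, an estimate $\hat H$ is defined by
$$A_1\hat H=Y_1\hat B_1,\qquad a_m\hat H=c_m\hat B_i\quad(m\in\mathcal G_i).\tag{4}$$
Problem (3) is a semidefinite program of size polynomial in $M$ and $W$. It does not use the rank, the coherence or the noise levels.

## VII. Coherence

For $\mu_0\ge1$, let $\mathcal L(R,\mu_0)$ consist of all $H_0\in\mathbb C^{M\times W}$ such that $H_0=H_0VV^*$, where $V$ has between 1 and $R$ orthonormal columns and
$$\frac WR\|FV\|_{2\to\infty}^2\le\mu_0^2.$$
Here $\|\cdot\|_{2\to\infty}$ is the largest row norm. If $\mu_0$ is the coherence of $H$ as defined in [1], then the best rank-$R$ approximation $H_R$ belongs to $\mathcal L(R,\mu_0)$.

## VIII. Sampling Theorem

Fix $\beta\ge1$ and set $k=\lceil\beta\log\max(W,M_2)\rceil$. In the usual case $M_2\le W$, this is $\lceil\beta\log W\rceil$.

**Theorem 1.** *There are absolute constants $C_0,c,\lambda$ with the following property. Fix any $H\in\mathbb C^{M\times W}$ and $H_0\in\mathcal L(R,\mu_0)$, and suppose that*
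$$\Omega\ge C_0\mu_0^2Rk,\qquad C_0(R+k)\le M_2\le M/2,\qquad M_2\Delta\ge C_0S(R+k).\tag{5}$$
*Then, with probability at least $1-cW^{-\beta}$, simultaneously for all noise matrices, the estimate (4) obeys*
$$\|\hat H-H\|_F\le c\left[\|H-H_0\|_F+\operatorname{tail}_S(H_0)+\delta_1+\sqrt{\frac{M\Delta}{M_2\Omega}}\,\delta_2\right].\tag{6}$$

*Proof:* See Section XI.

### A. Discussion on Theorem 1

For noiseless samples of an exactly S&C ensemble, taking $H_0=H$ gives $\hat H=H$. In general, take $H_0=H_R$. Its columns are orthogonal projections of those of $H$, so $\operatorname{tail}_S(H_R)\le\operatorname{tail}_S(H)$. For fixed $\beta$ and $M_2\le W$, the two theorems then compare as follows, up to constants.

| | Theorem 1 of [1] | Theorem 1 above |
|---|---|---|
| Rate $\Omega$ | $\mu_0^2R\log^2W$ | $\mu_0^2R\log W$ |
| Rate $\Delta$ (besides $\Delta\ge\Omega$) | $S\log^6W$ | $S(R+\log W)/M_2$ |
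| Factor on the rank-$R$ approximation error | $\sqrt{MW/(M_2\Omega)}$ | $1$ |
| Factor on $\delta_1$ | $\sqrt{M/M_2}$ | $1$ |
| Factor on $\delta_2$ | $\sqrt{M\Delta/(M_2\Omega)}$ | the same |

Our sparsity term is the joint-support counterpart of the entrywise $\ell_1$ tail of $A_2H$ used in [1]. It vanishes if $H_0$ has at most $S$ nonzero columns. Up to the noise terms, the error is then within a constant factor of the Frobenius distance from $H$ to the S&C matrices in $\mathcal L(R,\mu_0)$.

As in [1], the probability refers to a fixed ensemble. Program (3) costs more to solve than the two-step algorithm of [1], and we have not optimized the constants.

### B. Choosing $M_1$ and $M_2$

Fix $\beta$. Suppose that $W$ has divisors at all scales, as a power of 3 does, and that $M$ exceeds a large constant times $R+\log W$. Two choices attain (1).

* Take $M_2\asymp R+\log W$, $\Omega\asymp\mu_0^2R\log W$ and $\Delta\asymp\max(S,\Omega)$. This uses few fast ADCs.
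* If $M\le W$, take $M_2=\lfloor M/2\rfloor$ and $\Delta=\Omega\asymp\mu_0^2R\log W+S(R+\log W)/M$. All ADCs are then identical, and every coefficient in (6) is an absolute constant.

When $R\ge\log W$ and $S\ge\mu_0^2M\log W$, the CSR is $O(RS)$.

### C. Optimality

Call a *design* any joint distribution of an orthogonal matrix $A$ and $M$ waveforms in which each waveform, taken alone, has independent fair signs. This includes our design and that of [1].

**Theorem 2.** *There is an absolute constant $C_1$, and for each $\kappa\ge1$ there are $c_\kappa,W_\kappa>0$, such that the following holds. Let $W\ge W_\kappa$, $M_1\ge1$, $R\le M$ and*
$$C_1(R+\log W)\le\mu_0^2R\le S\le\sqrt W.$$
*Suppose that a design and a measurable decoder, which may know $\delta_1$, have this property. For each $H\in\mathcal L(R,\mu_0)$ and $\delta_1\ge0$, with probability at least $1-1/W$,*
$$\|\hat H-H\|_F\le\kappa\,(\operatorname{tail}_S(H)+\delta_1)\quad\text{whenever }\|E_1\|_F\le\delta_1,\ E_2=0.\tag{7}$$
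*Then:*

*(a) $\mathrm{CSR}\ge c_\kappa\big[\mu_0^2MR\log W+S(R+\log W)\big]$.*

*(b) If all channels use the same waveform, then also $\Delta\ge c_\kappa S\log W$ and $\mathrm{CSR}\ge c_\kappa S\min(M,R\log W)$.*

*Proof:* See Section XII.

Thus (1) is the exact order of the necessary rate in this range, for the class $\mathcal L(R,\mu_0)$ of complex coefficient matrices. When $M\ge R\log W$, a single waveform needs order $RS\log W$ samples with any decoder. In the regime where (1) is $O(RS)$, changing the waveforms is therefore necessary.

### D. A Single Waveform

The method also applies to exactly the samples of [1]. In that case, set $\Pi_1=\Pi_2=I$ and $Q_m=P_\Delta DF$ in (2)–(4), so that $y_m$ is a full row of $Y_2$ and $c_m$ lists all its frame sums.

**Theorem 3.** *Suppose all channels use the common waveform, and replace the last condition in (5) by $\Delta\ge C_0S\log^2(2S)\log^2W$. For suitable absolute constants, (6) holds with probability $1-O_\beta(W^{-\beta})$ after $\|H-H_0\|_F$ is multiplied by $\min(k,W/\Delta)^{1/2}$.*

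*Proof:* See Section XIII.

The condition on $\Delta$ here comes from [3]. The condition on $\Omega$ and the error bound come from the proof of Theorem 1.

## IX. Related Work

The factor $\log^6W$ in [1] is inherited from the analysis of the random demodulator by Tropp et al. [2]. Zhang et al. [3] reduced it to $\log^2S\log^2W$. Theorem 2(b) limits every substitution of this kind. Architectures for correlated signals without spectral sparsity are studied in [4].

For dense Gaussian measurements, Oymak et al. [5] show that an intractable program recovers sparse and low-rank matrices near the degrees of freedom, whereas convex combinations of the two usual norms do not. Bahmani and Romberg [6] obtain tractable, uniform recovery from $O(R\max(M,S\log(W/S)))$ nested Gaussian measurements. There the logarithm still multiplies $RS$.

Combining common and channel-specific measurements is an idea from dynamic imaging. Biswas et al. [7] use it to obtain uniqueness from $O(R(M+S))$ measurements under spark conditions, without an end-to-end error bound. Section III realizes this idea with one modulator and one ADC per channel. Reconstruction from column and row sketches is standard [1], [8].

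The private samples resemble block diagonal random matrices, whose restricted isometry bounds in [9], [10] carry additional logarithms. We prove only a lower bound, in the spirit of Mendelson's small-ball method [11]. Lemma 1 carries one entropy potential through decreasing amplitudes. This exponential-weights device is closely related to the entropic descent of Burstein, Iosevich and Krause [12], who prove restricted isometry for sampled flat transforms with $O(S\log(2S)\log(2eW/S))$ rows. The first step of our converse combines the layered signals of Do Ba et al. [13] with the channel capacity argument of Price and Woodruff [14].

## X. Conclusion

With partly shared waveforms, the architecture of [1] acquires S&C ensembles stably at rate (1), and a convex program reconstructs them. The cost of finding the active frequencies is added to the degrees of freedom instead of multiplying them. In the range of Theorem 2, this rate can be improved only by a constant factor.

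## XI. Proof of Theorem 1

Implied constants below do not depend on $C_0$ or $\lambda$. We use symmetrization, contraction, the Sudakov–Fernique inequality, Gaussian concentration and the bounded differences inequality in their standard forms [15]. We also use the following facts.

**(F1)** Let $z=\sum_\ell b_\ell x_\ell$, with independent fair signs $b_\ell$ and fixed vectors $x_\ell$, and let $s^2=\sum_\ell\|x_\ell\|_2^2>0$. Then
$$\mathbb E\|z\|_2^4\le3s^4,\qquad \mathbb E\|z\|_2\ge s/\sqrt3,\qquad \mathbb E\exp\big(\|z\|_2^2/(4s^2)\big)\le\sqrt2.$$
The first and third follow from the real scalar case by Jensen's inequality. The second follows from the first by Hölder's inequality.

**(F2)** [16] If $X_n$ are independent Hermitian $d\times d$ matrices with $\mathbb Ee^{X_n}\preceq e^{Z_n}$ for fixed $Z_n$, then
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum X_n\Big)\ge u\Big\}\le d\exp\Big(\lambda_{\max}\Big(\sum Z_n\Big)-u\Big).$$

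**(F3)** [17] The singular values of a standard Gaussian $p\times r$ matrix, $p\ge r$, lie within $\sqrt r+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$. Its expected norm is at most $\sqrt p+\sqrt r$.

**(F4)** For fixed $X$ with $\|X\|_F=1$, we have $\mathbb E\exp(M\|A_2X\|_F^2/4)\le2^{M_2/2}$. Hence $\|A_2X\|_F\le3\sqrt{M_2/M}$ with probability at least $1-e^{-M_2}$.

Indeed, for a real unit vector $x$, the product of $\|A_2x\|_2^2$ and an independent $\chi^2_M$ variable is $\chi^2_{M_2}$. Apply Jensen's inequality to the $\chi^2_M$ variable, and then to the real and imaginary parts of the columns of $X$.

### A. A Weighted Gaussian Process

Fix $\mathcal J\subset[\Delta]$. Consider real block vectors $f=(f_n)_{n\in\mathcal J}$ with $\sum_n\|f_n\|_2^2\le1$. Let $w_n(f)$ be the least positive integer multiple of $\Delta^{-1/2}$ that is at least $\|f_n\|_2$. Then $\sqrt\Delta\,w_n(f)\in[\Delta]$ and $\sum_nw_n(f)^2\le4$.

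**Lemma 1.** *Let $\mathcal F$ be a set of such vectors in the convex hull of $v_1,\dots,v_{N_0}$, where every block obeys $\|v_{j,n}\|_2\le a$. For independent standard Gaussian blocks $\gamma_n$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_nw_n(f)\langle\gamma_n,f_n\rangle\lesssim a\sqrt{\log N_0}+\sqrt{\log(2\Delta)}.$$

*Proof.* For a probability vector $p$, put $f(p)=\sum_jp_jv_j$ and $\operatorname{Ent}(p)=-\sum_jp_j\log p_j$. A *word* is a sequence $\tau=((n_1,w_1),\dots,(n_i,w_i))$, with distinct $n_l\in\mathcal J$ and $\sqrt\Delta\,w_l\in[\Delta]$, such that the compact convex set
$$\mathcal P_\tau=\{p:\|f_{n_l}(p)\|_2\le w_l\text{ for all }l\le i\}$$
is nonempty. There are at most $\Delta^{2i}$ words of length $i$. Fix $\eta>0$ and define
$$\Psi_\tau=\max_{p\in\mathcal P_\tau}\Big[\operatorname{Ent}(p)+\eta\sum_{l\le i}w_l\langle\gamma_{n_l},f_{n_l}(p)\rangle\Big],\qquad\Psi_\emptyset=\log N_0.$$

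Fix a nonempty word $\tau$, and let $\tau^-$ omit its last letter. Condition on $\gamma_{n_1},\dots,\gamma_{n_{i-1}}$ and write $\Psi_\tau=\psi(\gamma_{n_i})$. Since $\mathcal P_\tau\subset\mathcal P_{\tau^-}$, we have $\psi(0)\le\Psi_{\tau^-}$. The last constraint makes $\psi$ Lipschitz with constant $\eta w_i^2$.

The objective defining $\psi(0)$ equals a constant minus the relative entropy $\mathrm{KL}(p\|\pi)$, for a strictly positive probability vector $\pi$. Let $p^\star$ be its maximizer. Csiszár's inequality [18] for the minimizer of relative entropy over a convex set states that
$$\mathrm{KL}(p\|\pi)\ge\mathrm{KL}(p\|p^\star)+\mathrm{KL}(p^\star\|\pi)\qquad(p\in\mathcal P_\tau).$$
Together with the Gibbs variational formula, this gives
$$\psi(\gamma)-\psi(0)\le\max_p\big[\eta w_i\langle\gamma,f_{n_i}(p)\rangle-\mathrm{KL}(p\|p^\star)\big]=\log\sum_jp^\star_je^{\eta w_i\langle\gamma,v_{j,n_i}\rangle}.$$
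By Jensen's inequality, $\mathbb E\psi\le\psi(0)+\eta^2w_i^2a^2/2$. Setting $\zeta_\tau=(\Psi_\tau-\mathbb E\psi)/(\eta w_i^2)$, we obtain
$$\Psi_\tau\le\Psi_{\tau^-}+\tfrac12\eta^2a^2w_i^2+\eta w_i^2\zeta_\tau.\tag{8}$$
Gaussian concentration gives $\mathbb Ee^{u\zeta_\tau}\le e^{u^2/2}$ under the same conditioning.

Let $s_\tau$ be the sum of $\zeta$ over the nonempty prefixes of $\tau$. Iterating the last bound shows that $\mathbb P\{s_\tau>iu\}\le e^{-iu^2/2}$ for each fixed word of length $i$. Put $\zeta^\star=\max(0,\max_\tau s_\tau/|\tau|)$. A union bound gives
$$\mathbb P\{\zeta^\star>u\}\le\sum_{i\ge1}(\Delta^2e^{-u^2/2})^i,\qquad\text{so}\qquad\mathbb E\zeta^\star\lesssim\sqrt{\log(2\Delta)}.$$

Given $f=f(p)\in\mathcal F$, list all pairs $(n,w_n(f))$ in order of nonincreasing weight. This is a word $\tau$ with $p\in\mathcal P_\tau$. Denote its prefixes by $\tau_i$, and append a zero to its list of weights. Summation by parts yields
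$$\sum_iw_i^2\zeta_{\tau_i}=\sum_i(w_i^2-w_{i+1}^2)s_{\tau_i}\le\zeta^\star\sum_ii(w_i^2-w_{i+1}^2)\le4\zeta^\star.$$
Sum (8) over the prefixes and use $\operatorname{Ent}(p)\ge0$ to get
$$\sum_nw_n(f)\langle\gamma_n,f_n\rangle\le\frac{\Psi_\tau}\eta\le\frac{\log N_0}\eta+2\eta a^2+4\zeta^\star.$$
The right side does not depend on $f$. Take expectations and optimize $\eta$. ∎

### B. The Private Samples

For $\Xi\in\mathbb C^{r\times W}$, let $\Xi^{(n)}$ be the block of columns of $\Xi F^*$ in window $n$. Put $\|\Xi\|_{\mathcal J}^2=\sum_{n\in\mathcal J}\|\Xi^{(n)}\|_F^2$.

**Lemma 2.** *Let $g_1,\dots,g_K$ be standard Gaussian rows in $\mathbb R^r$. Let $Q_m$ be $P_\Delta D_mF$ with the rows outside a fixed set $\mathcal J$ set to zero, and let all $g_m,D_m$ be independent. There are absolute constants $C',c'>0$ such that, if $K\ge C'(r+\log W)$, then with probability at least $1-e^{-c'K}$, every $\Xi\in\mathbb C^{r\times W}$ obeys*
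$$\|\Xi\|_{\mathcal J}\lesssim\frac1K\sum_m\|g_m\Xi Q_m^*\|_2+\sqrt{\frac{r+\log W}{K\Delta}}\,\|\Xi\|_{1,2}.$$

*Proof.* Let $\varrho=c_1\sqrt{K\Delta/(r+\log W)}$, with $c_1$ a small constant. Let $\mathcal F$ consist of the block vectors $f=(\operatorname{Re}\Xi^{(n)})_{n\in\mathcal J}$ with $\|\Xi\|_{1,2}\le\varrho$ and $\sum_n\|f_n\|_F^2=1$. If $\mathcal F$ is empty, only the last paragraph of the proof is needed.

The unit ball of $\mathbb C^r$ lies in twice the convex hull of a $1/2$-net of its sphere with at most $5^{2r}$ points. Hence each such $\Xi$ is a convex combination of matrices whose only nonzero column is $2\varrho$ times a net point. All entries of $F$ have modulus $W^{-1/2}$, so Lemma 1 applies with $N_0=5^{2r}W$ and $a=2\varrho/\sqrt\Delta$. In particular, $a\sqrt{\log N_0}\le4c_1\sqrt K$.

Let $b_{mn}$ be the column of signs of $D_m$ in window $n$, and define
$$h_m(f)=\sum_nw_n(f)\,|g_mf_nb_{mn}|.$$
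By (F1), $\mathbb Eh_m\ge\sqrt{2/(3\pi)}$. By Minkowski's inequality, $\mathbb Eh_m^2\le4$. Since $(h-8)_+\le h^2/32$, the truncation $\varphi_m=\min(h_m,8)$ has $\mathbb E\varphi_m\ge1/3$.

Put $Z=\sup_{f\in\mathcal F}\sum_m(\mathbb E\varphi_m-\varphi_m)$, and let $\bar h_m$ be the expectation of $h_m$ over the signs only. Symmetrization and contraction, with fresh signs $\epsilon_m$, give
$$\mathbb EZ\le2\,\mathbb E\sup_f\sum_m\epsilon_m\bar h_m+2\,\mathbb E\sup_f\sum_m\epsilon_m(h_m-\bar h_m).\tag{9}$$

For a generic sign vector $b$, we have $\sum_m\epsilon_m\bar h_m=\sum_nw_n\mathbb E_b\sum_m\epsilon_m|g_mf_nb|$ and $\sum_nw_n\mathbb E_b\|f_nb\|_2\le2$. By contraction, the first expectation in (9) is therefore at most
$$2\,\mathbb E\sup_{\|u\|_2\le1}\sum_m\epsilon_m|g_mu|\le2\sqrt{Kr}.$$

For the second expectation, condition on the $g_m$ and $\epsilon_m$. The summands indexed by $(m,n)$ are then independent and centered. Another symmetrization and contraction bound it by
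$$2\,\mathbb E\sup_f\sum_{m,n}w_n(f)\,g_mf_nb_{mn}.$$
Replacing the signs by Gaussians costs a factor $\sqrt{\pi/2}$. Let $G$ have rows $g_m$. Given $G$, the $L_2$ increments of the resulting process are at most $\|G\|$ times those of the process in Lemma 1. The Sudakov–Fernique inequality and $\mathbb E\|G\|\le2\sqrt K$ now give
$$\mathbb EZ\lesssim\sqrt{Kr}+c_1K+\sqrt{K\log(2\Delta)}.$$

Choose $c_1$ small and $C'$ large so that $\mathbb EZ\le K/12$. Changing one channel changes $Z$ by at most 8, so $Z\le K/6$ with probability at least $1-e^{-c'K}$. On this event, for all $f\in\mathcal F$,
$$K/6\le\sum_mh_m(f)\le2\sum_m\|g_m\Xi Q_m^*\|_2.$$

Now take any $\Xi$, and let $s^2=\sum_{n\in\mathcal J}\|\operatorname{Re}\Xi^{(n)}\|_F^2$. By homogeneity, either $s\le\|\Xi\|_{1,2}/\varrho$ or $s\le\frac{12}K\sum_m\|g_m\Xi Q_m^*\|_2$. Applying this also to $-\iota\Xi$ bounds the imaginary part. ∎

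### C. The Common Samples

Let $V$ be associated with $H_0$ as in Section VII, and put $N=H-H_0$. Call a frame *heavy* if the columns of $NF^*$ in it have total squared norm greater than $\|N\|_F^2/k$, and *light* otherwise. Fewer than $k$ frames are heavy.

Let $N'$ be $NQ^*$ with the heavy columns set to zero. Let $\Theta_i$ be $QV$ with all rows set to zero except those of the light frames labeled $i$.

**Lemma 3.** *Under (5), with probability $1-O(e^{-k})$,*
$$\max_m\|Q_mV\|\le2,\qquad\min_i\sigma_{\min}(\Theta_i)\ge\tfrac12,\qquad\|N'\|_F\le3\|N\|_F.\tag{10}$$

*Proof.* Put $\nu=\mu_0^2R/\Omega\le1/(C_0k)$ and $\theta=1/(8\nu)$. Let $q_n$ be the independent rows of either $QV$ or $P_\Delta D_mFV$. Set $X_n=q_n^*q_n$ and $\Sigma_n=\mathbb EX_n$. Then $\sum_n\Sigma_n=I$, and coherence gives $\operatorname{tr}\Sigma_n\le\nu$.

Since $X_n$ has rank at most one, $e^{\theta X_n}\preceq I+\theta e^{\theta\|q_n\|_2^2}X_n$. Cauchy–Schwarz and (F1) give $\mathbb E[e^{\theta\|q_n\|_2^2}|q_nu|^2]\le3u^*\Sigma_nu$ for all $u$. Hence $\mathbb Ee^{\theta X_n}\preceq e^{3\theta\Sigma_n}$. By (F2) and a union bound, the first claim fails with probability at most $M_2Re^{-\theta}$.

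For the second claim, let $\chi_n$ indicate that frame $n$ has label $i$. Cauchy–Schwarz and (F1) give $\mathbb EX_n^2\preceq3\nu\Sigma_n$, so
$$\mathbb Ee^{-\theta\chi_nX_n}\preceq I-\tfrac12\theta\Sigma_n+\tfrac34\theta^2\nu\Sigma_n\preceq e^{-2\theta\Sigma_n/5}.$$
Moreover, $\sum_{n\text{ light}}\Sigma_n\succeq(1-k\nu)I\succeq\frac78I$. By (F2), $\mathbb P\{\sigma_{\min}(\Theta_i)^2\le1/4\}\le Re^{-\theta/10}$. Both failure probabilities are $O(e^{-k})$ for large $C_0$, since $R\le M_2\le e^k$.

For the third claim, assume $\|N\|_F=1$. The light columns $z_n$ of $NQ^*$ are independent, and $s_n^2=\mathbb E\|z_n\|_2^2$ satisfies $ks_n^2\le1$ and $\sum s_n^2\le1$. By (F1) and Jensen's inequality, $\mathbb Ee^{k\|z_n\|_2^2/4}\le2^{ks_n^2/2}$. Thus $\mathbb P\{\|N'\|_F>3\}\le2^{k/2}e^{-9k/4}\le e^{-k}$. ∎

### D. A Perturbation Lemma

The next lemma will produce a feasible point whose spectral tail is not inflated by noise.

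**Lemma 4.** *For matrices $X,Y$ of equal size, there are $U,U'$ with*
$$UX=YU',\qquad\|U\|\le2,\qquad\|U'\|\le7,\qquad\|UX-X\|_F\le3\|X-Y\|_F.$$

*Proof.* For $j\in\mathbb Z$, let $O_j$ be the spectral projector of $(XX^*)^{1/2}$ for $[2^j,2^{j+1})$. Let $O_j'$ be that of $(YY^*)^{1/2}$ for $[2^{j-1},2^{j+2})$. Put $U=\sum_jO_j'O_j$ and $U'=Y^\dagger UX$. The range of $U$ lies in that of $Y$, so $YU'=UX$.

Each nonzero singular value of $Y$ lies in three of the larger intervals. Therefore
$$\|Ux\|_2^2\le3\sum_j\|O_jx\|_2^2\le3\|x\|_2^2,\qquad\|U'x\|_2^2\le3\sum_j4^{1-j}\|O_jXx\|_2^2\le48\|x\|_2^2.$$

Let $(s_p,u_p)$ and $(s'_q,u'_q)$ be complete orthonormal eigensystems of $(XX^*)^{1/2}$ and $(YY^*)^{1/2}$. Then $\|(I-U)X\|_F^2$ is the sum of $s_p^2|\langle u_p,u_q'\rangle|^2$ over pairs with $s_p\in[2^j,2^{j+1})$ and $s_q'\notin[2^{j-1},2^{j+2})$ for some $j$. These pairs obey $s_p\le2|s_p-s'_q|$. Hence
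$$\|(I-U)X\|_F\le2\,\|(XX^*)^{1/2}-(YY^*)^{1/2}\|_F.$$
The Araki–Yamagami inequality [19] bounds the last norm by $\sqrt2\|X-Y\|_F$. ∎

### E. Completing the Proof

Write
$$\alpha=\sqrt{M_2/M},\qquad\varepsilon=\|N\|_F+\delta_1+\alpha^{-1}\sqrt{\Delta/\Omega}\,\delta_2.$$
Sums over $m$ run over bottom channels. We repeatedly use $\frac{\sqrt M}{M_2}\sum_m\|x_m\|_2\le\alpha^{-1}(\sum_m\|x_m\|_2^2)^{1/2}$.

**Step 1: the good event.** Condition on the common waveform and the labels, and let $r=2(R+k)$. Choose a real $M\times r$ matrix $L$ with orthonormal columns whose complex span contains the columns of $H_0$ and the heavy columns of $NQ^*$. Then
$$HQ^*=L\Lambda_0+N'$$
for some $\Lambda_0$. Both $L$ and $N'$ are independent of $A$ and of the private waveforms.

We may realize $AL$ as $G(G^*G)^{-1/2}$, where $G$ is a standard Gaussian $M\times r$ matrix independent of the private waveforms. Apply (F3) to $G$ and to its top and bottom blocks. With probability $1-O(e^{-k})$, the singular values of each are within a factor 2 of the square root of its number of rows. Using also (F4), we get
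$$\|(A_1L)^\dagger\|\le6,\quad\|A_2L\|\le4\alpha,\quad\|A_2N\|_F\le3\alpha\|N\|_F,\quad\|A_2N'\|_F\le3\alpha\|N'\|_F,\tag{11}$$
with $A_1L$ of full column rank.

Given $A$, the ratios $\|a_mNQ_m^*\|_2^2/\|a_mN\|_2^2$ are independent, where $0/0=0$. By (F1), their sum is at most $9M_2$ with probability at least $1-e^{-M_2}$. Cauchy–Schwarz and (11) then give
$$\frac{\sqrt M}{M_2}\sum_m\|a_mNQ_m^*\|_2\le9\|N\|_F.\tag{12}$$

Finally, apply Lemma 2 to each group, with $K=|\mathcal G_i|\ge M_2/3$. Its conclusion is uniform, so we may substitute $(G^*G)^{-1/2}\Xi$ for $\Xi$. By (5),
$$\|\Xi\|_{\mathcal J_i}\lesssim\frac{\sqrt M}{M_2}\sum_{m\in\mathcal G_i}\|a_mL\Xi Q_m^*\|_2+\frac{\|\Xi\|_{1,2}}{\sqrt{C_0S}}\qquad\text{for all }\Xi,\ i=1,2.\tag{13}$$

Events (10)–(13) hold together with probability $1-O(W^{-\beta})$, and none involves the noise. The rest of the proof is deterministic.

Put $\Lambda=(A_1L)^\dagger Y_1$. Since $Y_1=A_1L\Lambda_0+A_1N'+E_1$, we have $\|\Lambda-\Lambda_0\|_F\lesssim\varepsilon$ and
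$$Y_1=A_1L\Lambda+E',\qquad\|E'\|_F\lesssim\varepsilon.\tag{14}$$
For $m\in\mathcal G_i$, set $e'_m=a_m\big(L(\Lambda_0-\Lambda)+N'\big)\Pi_i+\bar e_m$. Then (2) and (11) give
$$c_m=a_mL\Lambda\Pi_i+e_m',\qquad\Big(\sum_m\|e_m'\|_2^2\Big)^{1/2}\lesssim\alpha\varepsilon.\tag{15}$$

**Step 2: a feasible point.** Let $\tilde\Theta_i=\Theta_i(\Theta_i^*\Theta_i)^{-1}$. It has norm at most 2, and its nonzero rows belong to light frames labeled $i$. Since $V^*Q^*\tilde\Theta_i=I$,
$$Y_1\tilde\Theta_i=A_1H_0V+(A_1N'+E_1)\tilde\Theta_i.$$
Apply Lemma 4 with $X=A_1H_0V$ and $Y=Y_1\tilde\Theta_i$ to obtain $U_i,U_i'$. Set $B_i^0=\tilde\Theta_iU_i'V^*$. By (10), $B^0$ is feasible for (3). Moreover, $Y_1B_i^0=U_iA_1H_0$, so
$$\operatorname{tail}_S(Y_1B_i^0)\le2\operatorname{tail}_S(H_0),\qquad\|Y_1B_i^0-A_1H_0\|_F\lesssim\varepsilon.\tag{16}$$

For $m\in\mathcal G_i$, put $d_m=c_mB_i^0-a_mH_0$. Since $H_0=L(A_1L)^\dagger A_1H_0$,
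$$d_m=a_mL(A_1L)^\dagger(Y_1B_i^0-A_1H_0)+e_m'B_i^0,\qquad\text{so}\qquad\Big(\sum_m\|d_m\|_2^2\Big)^{1/2}\lesssim\alpha\varepsilon.\tag{17}$$
Also $d_m=d_mVV^*$, which gives $\|d_mQ_m^*\|_2\le2\|d_m\|_2$. The residuals of $B^0$ are
$$c_mB_i^0Q_m^*-y_m=d_mQ_m^*-a_mNQ_m^*-e_m.$$
By (12), (16) and (17), we conclude that $\mathcal R(B^0)\lesssim\varepsilon$.

**Step 3: comparison with the minimizer.** Define
$$Z_i=Y_1(\hat B_i-B_i^0),\qquad\Xi_i=\Lambda(\hat B_i-B_i^0)=(A_1L)^\dagger Z_i,$$
$$\xi=\sum_i\|\Xi_i\|_F,\qquad z=S^{-1/2}\sum_i\|Z_i\|_{1,2}.$$
By (14) and feasibility, $\sum_i\|Z_i\|_F\lesssim\xi+\varepsilon$. For any $X,Z$ and $|\Gamma|\le S$, the triangle inequality gives
$$\|X+Z\|_{1,2}\ge\|X\|_{1,2}+\|Z\|_{1,2}-2\|X_{\Gamma^c}\|_{1,2}-2\sqrt S\|Z\|_F.$$
Apply this with $X=Y_1B_i^0$ and $Z=Z_i$. Optimality of $\hat B$ and (16) yield
$$z+\lambda\mathcal R(\hat B)\le c_2\big(\xi+\operatorname{tail}_S(H_0)+(1+\lambda)\varepsilon\big).\tag{18}$$

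Next, by (15),
$$a_mL\Xi_iQ_m^*=(c_m\hat B_iQ_m^*-y_m)-(c_mB_i^0Q_m^*-y_m)-e_m'(\hat B_i-B_i^0)Q_m^*.$$
The constraints in (3) bound the norm of the last term by $56\|e_m'\|_2$. Since $\|\Xi_i\|_{1,2}\le6\|Z_i\|_{1,2}$, inequality (13) gives
$$\|\Xi_i\|_{\mathcal J_i}\lesssim\mathcal R(\hat B)+\varepsilon+C_0^{-1/2}z.$$
The first term of $\mathcal R$ gives $\|\Xi_1-\Xi_2\|_F\le6(\mathcal R(\hat B)+\mathcal R(B^0))$. Because $\mathcal J_1,\mathcal J_2$ partition the windows,
$$\|\Xi_i\|_F\le\|\Xi_1\|_{\mathcal J_1}+\|\Xi_2\|_{\mathcal J_2}+\|\Xi_1-\Xi_2\|_F.$$
Consequently,
$$\xi\le c_3\big(\mathcal R(\hat B)+\varepsilon+C_0^{-1/2}z\big).\tag{19}$$

The absolute constants $c_2,c_3$ do not depend on $\lambda$ or $C_0$. Choose $\lambda=2c_2c_3$ and $C_0\ge\lambda^2$. Then $\mathcal R(\hat B)+C_0^{-1/2}z\le(z+\lambda\mathcal R(\hat B))/\lambda$. Inserting (18) into (19) and absorbing $\xi/2$ gives
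$$\xi\lesssim\operatorname{tail}_S(H_0)+\varepsilon.$$

Finally,
$$A_1(\hat H-H_0)=Z_1+(Y_1B_1^0-A_1H_0),\qquad a_m(\hat H-H_0)=a_mL\Xi_i+e_m'(\hat B_i-B_i^0)+d_m.$$
By (11) and (14)–(17), $\|\hat H-H_0\|_F\lesssim\xi+\varepsilon$. Since $\|H-H_0\|_F\le\varepsilon$, this proves (6). ∎

## XII. Proof of Theorem 2

All random test signals are independent of the design. Steps 1 and 2 use noiseless samples.

**Step 1: locating the frequencies.** Let $H=uh$, where $u$ is a fixed unit column and $h$ is a row. Given the design, the samples are determined by $h\Phi^*$, where $\Phi$ has $d$ orthonormal rows. We can take $d\le\mathrm{CSR}$ in general, and $d\le\Delta$ for a single waveform.

Let $v_0,\dots,v_{J-1}$ be independent and uniform among rows with $S$ nonzero entries, each equal to $\pm S^{-1/2}$. Let $\gamma$ be independent of them, with independent circular complex Gaussian entries of variance $W^{-2}$. For a small absolute constant $c_4$, put $\theta=c_4/\kappa$ and
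$$h=\sum_{j<J}\theta^jv_j+\theta^J\gamma.$$
Uniformly in $J\ge1$,
$$\mathbb E\|h-v_0\|_2\le2\theta,\qquad\mathbb E\|h-v_0\|_1\le2\theta\sqrt S,\qquad\mathbb E\sqrt W\|hF^*\|_\infty\lesssim\sqrt{\log W}.$$
The last bound follows from Hoeffding's inequality and a union bound over chips.

By Markov's inequality, for large $C_1$ and small $c_4$, the following hold together with probability at least $3/4$: $H\in\mathcal L(R,\mu_0)$, $\|h-v_0\|_2\le1/8$, and $\kappa\operatorname{tail}_S(H)\le1/8$. By (7), $u^*\hat H$ lies within $1/4$ of $v_0$ with probability at least $1/2$.

Two possible values of $v_0$ in one ball of radius $1/4$ share at least $7S/8$ support points. Any such ball therefore has prior probability at most $2^S(S/W)^{7S/8}\le W^{-S/3}$. Fano's inequality gives
$$I(v_0;h\Phi^*\mid\text{design})\ge\tfrac16S\log W-\log2\ge\tfrac17S\log W.$$
The same bound holds for $v_j$ conditionally on the earlier layers, since we can subtract those layers and rescale. The sum $\sum_j\theta^jv_j$ has covariance at most $(2/W)I$. The chain rule and the capacity of the complex Gaussian channel yield
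$$\tfrac J7S\log W\le I(v_0,\dots,v_{J-1};h\Phi^*\mid\text{design})\le d\log(1+2W\theta^{-2J}).$$
Letting $J\to\infty$ gives $d\ge c_\kappa S\log W$.

**Step 2: counting dimensions.** Let $H=UX$, where $U$ is fixed with $R$ orthonormal columns. Let $X$ have independent standard complex Gaussian entries on $S$ fixed columns and vanish elsewhere. Its row space is a uniformly random $R$-dimensional subspace of $\mathbb C^S$.

If $V$ consists of its $R$ right singular vectors, the argument for (F4) gives $\mathbb E\exp(W\|\phi\|_2^2/2)\le2^R$ for every row $\phi$ of $FV$. A union bound shows that $H\in\mathcal L(R,\mu_0)$ with probability at least $3/4$.

By (7), for some realization of the design, recovery is exact on a set of $X$ of positive Lebesgue measure. A linear map that is injective on such a set is injective. The sampling map thus has rank $RS$, and $\mathrm{CSR}\ge RS$.

For a single waveform, the samples are linear functions of $(XQ^*,A_2UX)$, so $RS\le R\Omega+M_2S$. Either $\Omega\ge S/2$, in which case $\mathrm{CSR}\ge M\Omega\ge MS/2$, or $M_2\ge R/2$, in which case $\mathrm{CSR}\ge R\Delta/2$. With Step 1, this proves (b).

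**Step 3: a short pulse.** Let $s$ be the largest odd integer at most $\mu_0^2R$. We show that $\Omega\ge c_\kappa s\log W$. We may assume $\Omega\le s\log W$.

Let $h$ equal $s^{-1/2}$ on the $s$ frequencies nearest zero and vanish elsewhere. Then $\phi=hF^*$ is a real Dirichlet kernel of unit norm. With $|\ell|$ the cyclic distance to its peak,
$$\phi_\ell^2\le\min\Big(\frac sW,\frac W{4s|\ell|^2}\Big).$$
Put $\eta=1/(7\kappa)$. The chips with $|\ell|>W/(s\eta^2)$ carry energy at most $\eta^2$. The other chips meet $J\le2\Omega/(s\eta^2)+2$ frames, which we call *central*.

Let $Q$ now denote the sampling matrix of the first top channel. The entries of $hQ^*$ are independent, with variance at most $\sigma^2=\min(1,s/\Omega)$. Also $\max_\ell\phi_\ell^2/\sigma^2\le W^{-1/2}\log W$.

For large $W$, each entry has modulus at most $\eta^2\sigma$ with probability at least $c_5\eta^2$. To see this, use Chebyshev's inequality if its standard deviation is below $\eta^2\sigma/2$, and the Berry–Esseen theorem otherwise. With probability at least $1/2$, the noncentral entries have total energy at most $2\eta^2$. Since $J\sigma^2\le4/\eta^2$,
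$$\mathbb P\{\|hQ^*\|_2\le3\eta\}\ge\tfrac12(c_5\eta^2)^J.\tag{20}$$

Take $H=uh$ with $u$ standard Gaussian in $\mathbb R^M$, and let $\delta_1=6\eta$. Then $H\in\mathcal L(R,\mu_0)$ and $\operatorname{tail}_S(H)=0$. Suppose the event in (20) occurs and $1\le|a_1u|\le2$. Admissible noise can then cancel the first channel.

Let $u'$ be the reflection of $u$ in the hyperplane orthogonal to $a_1$. With the first channel cancelled, $uh$ and $u'h$ give identical data, yet they are at distance at least 2. As $\kappa\delta_1<1$, guarantee (7) fails for one of them.

The reflection preserves the law of $u$, and $\mathbb P\{1\le|a_1u|\le2\}>1/4$. Hence $1/W\ge(c_5\eta^2)^J/16$. For large $W$, this forces $\Omega\ge c_\kappa s\log W$. Since $s\ge\mu_0^2R/3$ and $\mathrm{CSR}\ge M\Omega$, Steps 1–3 prove (a). ∎

## XIII. Proof of Theorem 3

Write $Q_\Delta=P_\Delta DF$. Lemma 3 remains valid, with the labels drawn only for the analysis. Independence of the private waveforms was needed only for (12) and (13), so it suffices to replace these.

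By (F1) and $\|Q_\Delta\|=\sqrt{W/\Delta}$, with probability $1-O(e^{-k})$,
$$\|NQ_\Delta^*\|_F\le2\min(k,W/\Delta)^{1/2}\|N\|_F.$$
Applying (F4) to $NQ_\Delta^*$ gives (12) with the extra factor $\min(k,W/\Delta)^{1/2}$.

Next let $S'=\lceil\sqrt{C_0}\,S\rceil$. We use [3, Theorem III.2]. If $\Delta$ exceeds an absolute constant times $S'\log^2S'\log^2W$, then with probability at least $1-W^{-\log W\log^2S'}$,
$$\tfrac12\|x\|_2^2\le\|Q_\Delta x\|_2^2\le\tfrac32\|x\|_2^2\quad\text{for all }S'\text{-sparse }x.$$
Our hypothesis implies this condition on $\Delta$ for large $C_0$. Sort the columns of $\Xi$ by decreasing norm into blocks $\Gamma_0,\Gamma_1,\dots$ of size $S'$. Then $\sum_{j\ge1}\|\Xi_{\Gamma_j}\|_F\le\|\Xi\|_{1,2}/\sqrt{S'}$. Applying the isometry bounds to the rows of each block gives
$$\|\Xi\|_F\lesssim\|\Xi Q_\Delta^*\|_F+\|\Xi\|_{1,2}/\sqrt{S'}.\tag{21}$$

For a group of $K$ Gaussian rows, symmetrization and contraction show that
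$$\mathbb E\inf_{u\in\mathbb R^r,\ \|u\|_2=1}\sum_m|g_mu|\ge\sqrt{2/\pi}\,K-2\sqrt{Kr}.$$
The infimum is $\sqrt K$-Lipschitz in the rows, so it is at least $K/2$ with probability $1-O(e^{-k})$. For any complex $X$ with $r$ rows, take $u=[\operatorname{Re}X,\operatorname{Im}X]\,b$ and average over a sign vector $b$. By homogeneity and (F1),
$$\|X\|_F\lesssim\frac1K\sum_m\|g_mX\|_2.$$
Use this with $X=(G^*G)^{-1/2}\Xi Q_\Delta^*$ and combine it with (21). We obtain (13) with $\|\Xi\|_F$ on the left and $C_0^{-1/4}$ in place of $C_0^{-1/2}$. Steps 2 and 3 of Section XI-E now apply, with $C_0\ge\lambda^4$ and the extra factor included in the first term of $\varepsilon$. ∎
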